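# An optimal multistep variant of the PMHSS iteration method for a class of complex symmetric indefinite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the system $(W+iT)x=b$, where $T$ and $M=W+\epsilon T$ are real symmetric positive definite (SPD) for some $\epsilon\ge0$. For a prescribed SPD matrix $V$, the VPMHSS method of Zheng, Zeng and Zhang solves two real SPD systems per step and has worst-case convergence factor $\sigma(\alpha)$. We construct a multistep iteration with the same two solves. Given the extreme eigenvalues of $V^{-1}M$, its factor is less than $\sigma(\alpha)^{2(\epsilon+\sqrt{1+\epsilon^2})}$ for every $V$ and every $\alpha>0$. A restarted version needs no such information and comes arbitrarily close to this factor. For the best $\alpha$ the factor is
$$\frac{K}{1+\sqrt{1+K^2}},\qquad K=\epsilon+\sqrt{1+\epsilon^2}\,\frac{\kappa+1}{2\sqrt\kappa},$$
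where $\kappa$ is the ratio of those extreme eigenvalues. We prove that this is exactly the optimal worst-case factor, over systems of unrestricted order, among all adaptive and randomized algorithms that access $T$ through products and through solves with $\beta V+T$, $\beta\in\mathbb R$. No commutativity is assumed.

**Keywords** Complex symmetric linear system · PMHSS method · Multistep iteration · Optimal convergence factor · Lower bound

## 1 Introduction

We are concerned with the linear system
$$\mathscr Ax=b,\qquad \mathscr A=W+iT,\quad b\in\mathbb C^n, \tag{1}$$
in which $W\in\mathbb R^{n\times n}$ is symmetric and possibly indefinite, and $T\in\mathbb R^{n\times n}$ is SPD. Such systems occur in structural dynamics, wave propagation and optimal control; see [2, 4, 19].

The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [6] needs a solve with a complex matrix at each step. For definite $W$, the modified HSS method [4] and its preconditioned form PMHSS [5] use real SPD matrices instead. Zheng, Zeng and Zhang [19] extended PMHSS to indefinite $W$. Choose $\epsilon\ge0$ such that $M=W+\epsilon T$ is SPD, and put
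$$\delta=1+i\epsilon,\qquad N=|\delta|T,\qquad \cot\theta=\epsilon,\quad 0<\theta\le\pi/2 .$$
Then $\sin\theta=1/|\delta|$ and $\mathscr A=M-e^{-i\theta}N$. Their variant of PMHSS reads as follows.

**Method 1.1** *(The VPMHSS iteration method [19]) Given an SPD matrix $V$, a number $\alpha>0$ and $x_0\in\mathbb C^n$, compute for $k=0,1,\dots$*
$$\begin{cases}(\alpha V+M)x_{k+\frac12}=(\alpha V+e^{-i\theta}N)x_k+b,\\ (\alpha V+N)x_{k+1}=(\alpha V+e^{i\theta}M)x_{k+\frac12}-e^{i\theta}b.\end{cases}$$

The main result of [19], Theorem 2.1 there, bounds the spectral radius of the iteration matrix by
$$\sigma(\alpha)=\sqrt{\frac{C(\alpha)+\cos\theta}{C(\alpha)+1}}<1,\qquad C(\alpha)=\max_{\gamma\in Sp(V^{-1}M)}\frac{\alpha^2+\gamma^2}{2\alpha\gamma}, \tag{2}$$
where $Sp$ denotes the spectrum. For $\epsilon=0$ this is the PMHSS bound of [5]. It is approached when $M$ is fixed and $T=tV$ with $t\to0$. A smaller bound in terms of the same data therefore requires a different iteration.

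For the special choice $V=M$, all matrices involved can be diagonalized by one congruence, and the preconditioned spectrum lies on a segment [19, Corollary 3.1]. Classical Chebyshev acceleration [15] then gives the factor $\tan\frac{\pi-\theta}{4}$. For $\epsilon=0$ this is $\sqrt2-1$, which is also the factor per solve of the method of Axelsson and Kucherov [2]. This choice needs solves with a combination of $M$ and $T$. A choice such as $V=I$ keeps the two matrices separate, which matters when each has its own fast solver. In that case $V^{-1}M$ and $V^{-1}T$ need not commute, and the problem does not reduce to a scalar one.

Other improvements of PMHSS include the modified iterations of Liu and Gu [13] and Anderson acceleration [1]. For indefinite $W$, Axelsson, Pourbagher and Salkuyeh [3] assume that $W$ is given as a difference of SPD matrices. Makhdomi and Salkuyeh [14] use solves with $\alpha I+T$ and $T$ and prove convergence for large enough $\alpha$; they also survey recent work. In convex optimization, tight factors are known for particular Peaceman–Rachford-type splittings [7, 11]. To our knowledge, the best factor allowed by the two solves of Method 1.1 has not been determined for general $V$, even when $\epsilon=0$.

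We determine it here. Let $\gamma_{\min}$ and $\gamma_{\max}$ be the extreme eigenvalues of $V^{-1}M$, let $\kappa=\gamma_{\max}/\gamma_{\min}$, and define
$$\Phi(K)=\frac{K}{1+\sqrt{1+K^2}},\qquad C_*=\frac{\kappa+1}{2\sqrt\kappa},\qquad \rho_*=\Phi(\epsilon+|\delta|C_*). \tag{3}$$
We show that the factor $\rho_*$ is attained, and that in the worst case no algorithm using products with $T$ and real shifted solves with $\beta V+T$ does better. For $\kappa=1$ it is the Chebyshev factor above. In general, the asymptotic number of steps per digit falls from order $(1+\epsilon)^2\sqrt\kappa$ for Method 1.1 to order $(1+\epsilon)\sqrt\kappa$.

Section 2 presents the new iteration and its convergence theory. Section 3 proves optimality and examines what complex shifts could add. Section 4 compares the factors, and Section 5 concludes. Arithmetic is exact throughout, $\|\cdot\|$ is the Euclidean norm, and $\|r\|_{V^{-1}}=(r^*V^{-1}r)^{1/2}$.

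## 2 The MVPMHSS iteration method

Fix $C\ge1$ and define
$$\varphi=\arctan(\epsilon+|\delta|C),\qquad \omega=\pi-\theta-\varphi,\qquad \rho=\tan\frac\varphi2=\Phi(\epsilon+|\delta|C),\qquad \tau=\tan\frac\omega2,$$
$$p=\frac{\tau(1-\rho^2)}{\rho(1-\tau^2)},\qquad q=\frac{1-\rho^2\tau^2}{\rho(1-\tau^2)},\qquad \nu=\frac{\rho+i}{q(1+i\tau)} .$$
For $\alpha>0$ and an SPD matrix $V$, write
$$M_\pm=\alpha V\pm M,\qquad N_\pm=\alpha V\pm N,\qquad B=pM_+-iqM_-,\qquad \bar B=pM_++iqM_- .$$

**Method 2.1** *(The multistep VPMHSS, or MVPMHSS, iteration method) Given $x_0\in\mathbb C^n$, set $y_0=z_0=z_{-1}=x_0$. For $k=0,1,\dots$ solve*
$$\begin{cases}(\alpha V+M)y_{k+1}=-\rho\tau\bar By_k+\nu^{-1}\big(i\rho N_-z_k+\rho^2N_+z_{k-1}\big)+\rho q(1-i\tau)b,\\[2pt] (\alpha V+N)z_{k+1}=i\rho N_-z_k+\nu\big(By_{k+1}+\rho\tau M_+y_k\big)+(1-i\rho)e^{-i\omega}b,\end{cases} \tag{4}$$
*and put $x_{k+1}=(z_{k+1}+\rho^2z_{k-1})/(1+\rho^2)$.*

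**Remark 2.1** The coefficient matrices in (4) are those of Method 1.1, so the same Cholesky factors can be used. The remaining work per step is a fixed number of matrix-vector products and vector updates. No inner products are needed.

We first record the relations among the parameters.

**Lemma 2.1** *It holds that $0<\tau\le\rho<1$ and*
$$1+\rho\tau p=\rho q,\qquad p+\rho\tau=\tau q,\qquad p^2+q^2\,\frac{C-1}{C+1}=1. \tag{5}$$

*Proof* We have $\tan\varphi=(C+\cos\theta)/\sin\theta\ge\cot(\theta/2)$. Hence $(\pi-\theta)/2\le\varphi<\pi/2$ and $0<\omega\le\varphi$, which gives the inequalities. The first two identities follow by substitution.

Next,
$$\cos\omega=\cos\varphi\,(\sin\theta\tan\varphi-\cos\theta)=C\cos\varphi ,$$
so that
$$\frac{C-1}{C+1}=\frac{\cos\omega-\cos\varphi}{\cos\omega+\cos\varphi}=\frac{\rho^2-\tau^2}{1-\rho^2\tau^2}.$$
The third identity thus reduces to $\tau^2(1-\rho^2)^2+(1-\rho^2\tau^2)(\rho^2-\tau^2)=\rho^2(1-\tau^2)^2$, which holds on expanding. $\square$

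The convergence theorem also allows a semidefinite $T$.

**Theorem 2.1** *Let $M$ and $V$ be real SPD matrices, let $T$ be real symmetric positive semidefinite, and let $\epsilon\ge0$, $\alpha>0$ and $C\ge C(\alpha)$. Then $\mathscr A=M+i\delta T$ is nonsingular. For every initial guess and every $k\ge0$, the MVPMHSS iterates satisfy*
$$\|b-\mathscr Ax_k\|_{V^{-1}}\le 32\,C^2|\delta|\,\rho^k\,\|b-\mathscr Ax_0\|_{V^{-1}},\qquad \rho=\Phi(\epsilon+|\delta|C)<1. \tag{6}$$

*Proof* Put $P=(\alpha V)^{1/2}$ and
$$\hat M=P^{-1}MP^{-1},\qquad \hat N=P^{-1}NP^{-1},\qquad \hat A=\hat M-e^{-i\theta}\hat N .$$
Since $C\ge C(\alpha)$, the spectrum of $\hat M$ lies in $[1/R,R]$, where $R=C+\sqrt{C^2-1}\le2C$.

*Step 1: norm estimates.* Let $f\in\mathbb C^n$ and $\mu=(f^*\hat Mf)^{1/2}$. Both $\|f\|$ and $\|\hat Mf\|$ are at most $\sqrt R\,\mu$. From $\operatorname{Im}(e^{i\theta}f^*\hat Af)=\mu^2\sin\theta$ we get $\mu\le|\delta|\sqrt R\,\|\hat Af\|$. Therefore
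$$\|f\|\le R|\delta|\,\|\hat Af\|,\qquad \|\hat Nf\|\le\|\hat Af\|+\|\hat Mf\|\le2R|\delta|\,\|\hat Af\| .$$
In particular $\mathscr A$ is nonsingular, and
$$\|(I+\hat N)f\|^2+4f^*\hat Mf\le13R^2|\delta|^2\|\hat Af\|^2\le64C^2|\delta|^2\|\hat Af\|^2. \tag{7}$$
In the other direction, $\|f\|^2+\|\hat Nf\|^2\le\|(I+\hat N)f\|^2$ and $R^2+1=2CR\le4C^2$ give
$$\|\hat Af\|\le R\|f\|+\|\hat Nf\|\le2C\|(I+\hat N)f\|. \tag{8}$$

*Step 2: consistency.* Note that $e^{i\varphi}=\frac{1+i\rho}{1-i\rho}$ and $e^{-i\omega}=\frac{1-i\tau}{1+i\tau}$. Using the first two identities of (5), we find
$$\begin{aligned}M_++\rho\tau\bar B&=\rho q(1+i\tau)(\alpha V+e^{-i\omega}M),\\ \nu^{-1}(i\rho N_-+\rho^2N_+)&=\rho q(1+i\tau)(\alpha V-e^{i\varphi}N),\\ N_+-i\rho N_-&=(1-i\rho)(\alpha V+e^{i\varphi}N),\\ \nu(B+\rho\tau M_+)&=(1-i\rho)(\alpha V-e^{-i\omega}M).\end{aligned}$$
Moreover $e^{-i\omega}M+e^{i\varphi}N=e^{-i\omega}\mathscr A$. Subtract the second line from the first, and the fourth from the third. This shows that (4) holds when every $y_j$ and $z_j$ equals the solution $x$.

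*Step 3: the error recurrence.* Define
$$X=(I-\hat M)(I+\hat M)^{-1},\qquad Y=(I-\hat N)(I+\hat N)^{-1},\qquad H=pI-iqX .$$
The matrices $X$ and $Y$ are real symmetric, with $\|X\|^2\le\frac{C-1}{C+1}$ and $\|Y\|\le1$. Hence $H$ is normal, and $\|H\|\le1$ by (5).

Let $u_k=\nu P^{-1}M_+(y_k-x)$ and $v_k=P^{-1}N_+(z_k-x)$, and set
$$a_{k+1}=v_{k+1}-i\rho Yv_k,\qquad c_k=Yv_k-i\rho v_{k-1}.$$
By Step 2, the two equations of (4) become
$$u_{k+1}+\rho\tau H^*u_k=i\rho c_k,\qquad Hu_{k+1}+\rho\tau u_k=a_{k+1}. \tag{9}$$

*Step 4: an energy inequality.* For a normal matrix $G$ with $\|G\|\le1$, let $\Delta_G(f)=\|f\|^2-\|Gf\|^2\ge0$. For all vectors $f,g$ and all $w\in\mathbb C$,
$$\|f+wG^*g\|^2-\|Gf+wg\|^2=\Delta_G(f)-|w|^2\Delta_G(g), \tag{10}$$
because the cross terms cancel and $\|G^*g\|=\|Gg\|$.

Apply (10) with $(G,w)=(H,\rho\tau)$ and with $(G,w)=(Y,-i\rho)$. In view of (9), this gives
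$$\rho^2\|c_k\|^2-\|a_{k+1}\|^2=\Delta_H(u_{k+1})-\rho^2\tau^2\Delta_H(u_k),$$
$$\|a_{k+1}\|^2-\|c_{k+1}\|^2=\Delta_Y(v_{k+1})-\rho^2\Delta_Y(v_k).$$
Let $E_k=\|c_k\|^2+\Delta_Y(v_k)+\Delta_H(u_k)$. The first equation gives $\|a_{k+1}\|^2\le\rho^2E_k$. The sum of the two gives $E_{k+1}\le\rho^2E_k$.

*Step 5: conclusion.* Let $e_k=P(x_k-x)$. Then
$$(1+\rho^2)(I+\hat N)e_{k+1}=v_{k+1}+\rho^2v_{k-1}=a_{k+1}+i\rho c_k ,$$
and Step 4 yields
$$(1+\rho^2)\|(I+\hat N)e_{k+1}\|\le2\rho\sqrt{E_k}\le2\rho^{k+1}\sqrt{E_0}. \tag{11}$$

Initially $v_0=v_{-1}=(I+\hat N)e_0$ and $u_0=\nu(I+\hat M)e_0$. Since $Y$ is Hermitian, $\|c_0\|^2+\Delta_Y(v_0)=(1+\rho^2)\|v_0\|^2$. By (5),
$$\Delta_H(u_0)\le q^2\big(\|u_0\|^2-\|Xu_0\|^2\big)=4q^2|\nu|^2e_0^*\hat Me_0\le4(1+\rho^2)e_0^*\hat Me_0 .$$
Hence $E_0\le64(1+\rho^2)C^2|\delta|^2\|\hat Ae_0\|^2$ by (7). Together with (8) and (11), this gives
$$\|\hat Ae_{k+1}\|\le32C^2|\delta|\rho^{k+1}\|\hat Ae_0\|.$$
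Since $\|\hat Ae_k\|=\alpha^{-1/2}\|b-\mathscr Ax_k\|_{V^{-1}}$, this proves (6) for $k\ge1$. The case $k=0$ is trivial. $\square$

**Remark 2.2** Identity (10) is the familiar one behind the characteristic function of a contraction [17]. By Step 2, (4) can be read as a Peaceman–Rachford iteration [16] for $e^{-i\omega}M+e^{i\varphi}N$ in which each complex solve is replaced by one real solve and a term with memory. The parameters are chosen so that (10) applies to both half-steps.

We now compare the new factor with (2).

**Corollary 2.1** *Under the conditions of Theorem 2.1, the choice $C=C(\alpha)$ gives the factor*
$$\rho(\alpha):=\Phi\big(\epsilon+|\delta|C(\alpha)\big)<\sigma(\alpha)^{2(\epsilon+|\delta|)}\qquad\text{for all }\alpha>0 .$$
*It is minimized by $\alpha_{\rm opt}=\sqrt{\gamma_{\min}\gamma_{\max}}$, and $\rho(\alpha_{\rm opt})=\rho_*$.*

*Proof* Put $K=\epsilon+|\delta|C(\alpha)$ and $t=\tan(\theta/2)=1/(\epsilon+|\delta|)$. Then $1/K\le t$ and $\sigma(\alpha)^{-2}=1+t/K$. For $0<s\le t$ we have $\sqrt{1+s^2}<1+ts$. Therefore
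$$-\ln\rho(\alpha)=\operatorname{arsinh}\frac1K=\int_0^{1/K}\frac{ds}{\sqrt{1+s^2}}>\frac1t\ln\Big(1+\frac tK\Big)=-\frac2t\ln\sigma(\alpha).$$
Finally, $\Phi$ is increasing, and $C(\alpha)$ takes its minimum $C_*$ at $\alpha_{\rm opt}$. $\square$

Method 1.1 converges without knowledge of $Sp(V^{-1}M)$. This property can be kept at the price of evaluating the residual norm, which involves $V^{-1}$.

**Corollary 2.2** *Let $M,V,T,\epsilon,\alpha$ be as in Theorem 2.1, and fix $1<\Gamma\le2$. Run Method 2.1 with $C=1,\Gamma,\Gamma^2,\dots$, restarting from $x_0$ with the next value as soon as (6) fails. Then only finitely many restarts occur, and for every initial guess the iterates converge with asymptotic factor at most*
$$\rho(\alpha)^{1/\Gamma}<\sigma(\alpha)^{2(\epsilon+|\delta|)/\Gamma}\le\sigma(\alpha).$$

*Proof* Every abandoned run is finite, and no run with $C\ge C(\alpha)$ is abandoned. The last run therefore has $C<\Gamma C(\alpha)$ and satisfies (6) at every step. With $K$ as in the preceding proof, its factor is at most $\Phi(\Gamma K)$. Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives $\Phi(\Gamma K)\le\Phi(K)^{1/\Gamma}$. $\square$

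**Remark 2.3** System (1) is equivalent to $(N-e^{-i\theta}M)\bar x=-e^{-i\theta}\bar b$. When $T$ is SPD, the roles of $M$ and $N$ may thus be exchanged. This helps when $V^{-1}T$ is better conditioned than $V^{-1}M$.

## 3 Optimality of the convergence factor

We first specify the competing algorithms.

**Definition 3.1** A *$(k,m)$-algorithm* is given $V,M,\epsilon,b$ and may perform any computation with them. It accesses $T$ only through calls, each of which submits a nonempty list of real vectors.

- A *product call* returns $Tv$ for each submitted $v$.
- A *solve call* specifies one $\beta\in\mathbb R$ and returns $(\beta V+T)^{-1}v$ for each submitted $v$. If the matrix is singular, it returns zeros.

The algorithm makes at most $k$ solve calls, submits at most $m$ vectors in all, and outputs $\hat x\in\mathbb C^n$. Its choices may depend measurably on all earlier answers and on random numbers.

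A complex vector is submitted as two real ones, and products with $W$ are available from $W=M-\epsilon T$. Hence $k$ steps of Method 1.1 or 2.1 form a $(k,m)$-algorithm with $m=O(k)$. The definition also covers VPMHSS with varying $\alpha$, its acceleration by GMRES or Anderson's method, and block versions. For $V=I$ it covers the iteration of [14], with two solve calls per step.

**Theorem 3.1** *Let $\kappa\ge1$, $\epsilon\ge0$, $k\ge0$, $m\ge1$ and $0<\lambda<1$, and let $\rho_*$ be given by (3). For every $(k,m)$-algorithm there is a system (1) with $V=I$, $T$ SPD, $Sp(M)=\{\kappa^{-1/2},\kappa^{1/2}\}$ and $b\ne0$ on which*
$$\|b-\mathscr A\hat x\|\ge\lambda\,\rho_*^{\,k}\,\|b\|$$
*with probability at least $\lambda$. The order of the system depends only on $\kappa,\epsilon,k,m,\lambda$.*

The bound does not involve $m$, so additional products do not help. The order must grow with $m$, since $n$ products reveal $T$.

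The proof uses two lemmas. The first is a discrete form of the classical Blaschke product estimate for rational functions with prescribed poles [18]. Here the nodes must not depend on the poles.

**Lemma 3.1** *Let $\operatorname{Im}s_*>0$, $d\ge1$ and $0<\lambda<1$. There are real nodes $s_1,\dots,s_L$ with the following property. Let $F=F_0/Q$, where $F_0$ and $Q$ are complex polynomials of degree at most $d$ and $Q$ vanishes neither at $s_*$ nor at a node. Then*
$$\Big(\frac1L\sum_{l=1}^L|F(s_l)|^2\Big)^{1/2}\ge\lambda\,|F(s_*)|\prod_{Q(z)=0,\ \operatorname{Im}z>0}\Big|\frac{z-s_*}{z-\bar s_*}\Big| ,$$
*where zeros are counted with multiplicity.*

*Proof* Choose an integer $J$ with $1+2^dJ^{-1/2}\le1/\lambda$, and let $L=d(J+1)+1$. The map $\zeta=(s-s_*)/(s-\bar s_*)$ sends the upper half-plane onto the unit disc, and $\mathbb R$ onto the unit circle without the point $1$. Let $s_l$ correspond to the roots $\zeta_l$ of $\zeta^L=-1$. Write $\|\cdot\|_L$ for the root mean square over the nodes. The mean of $\zeta_l^j$ is zero for $0<|j|<L$.

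As a function of $\zeta$, $F$ is a quotient of polynomials of degree at most $d$, with denominator $\tilde Q(\zeta)=(1-\zeta)^dQ(s(\zeta))$ and $\tilde Q(0)\ne0$. For each zero $a$ of $\tilde Q$, let $w=1/a$ if $|a|\ge1$ and $w=\bar a$ otherwise. Define
$$g_a(\zeta)=1-\frac1J\sum_{j=1}^J(w\zeta)^j,\qquad h_a(\zeta)=\begin{cases}g_a(\zeta),&|a|\ge1,\\[2pt] g_a(\zeta)\dfrac{1-\zeta/a}{1-\bar a\zeta},&|a|<1.\end{cases}$$
Since $g_a(1/w)=0$, each $h_a$ is a polynomial of degree at most $J$ with $h_a(0)=1$ and $h_a(a)=0$. On the unit circle, $|h_a|=|g_a|/\min(1,|a|)$ and $|g_a|\le2$. Also $\|g_a-1\|_L\le J^{-1/2}$, so telescoping gives $\|\prod_ag_a-1\|_L\le2^dJ^{-1/2}$.

Let $h=\prod_ah_a$, with multiplicity. Then $Fh$ is a polynomial in $\zeta$ of degree less than $L$. Its mean over the nodes equals its value at $\zeta=0$, which is $F(s_*)$. By the Cauchy–Schwarz inequality,
$$|F(s_*)|\le\|F\|_L\|h\|_L\le\lambda^{-1}\|F\|_L\prod_{|a|<1}|a|^{-1}.\qquad\square$$

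The second lemma reduces an arbitrary algorithm to a subspace method. It adapts the random rotation argument of Chewi et al. [8], Dereziński, Epperly and Meyer [9] and Shamir [10] to a known matrix $M$ and adaptively chosen functions of $N$.

**Lemma 3.2** *Let $M_1,N_1$ be real SPD matrices of order $D$, and let $b_1\in\mathbb C^D$, $m\ge1$ and $0<\lambda<1$. There are an SPD matrix $M$ and a random pair $(N,b)$, with $N$ SPD, $Sp(M)=Sp(M_1)$, $Sp(N)=Sp(N_1)$ and $\|b\|=\|b_1\|$, for which the following holds.*

*Suppose an algorithm is given $M$ and $b$ and submits at most $m$ real vectors in $J$ calls. Suppose the $j$th call applies $h_j(N)$, where the real function $h_j$ is chosen adaptively. Then with probability at least $\lambda$ its output satisfies*
$$\|b-(M-e^{-i\theta}N)\hat x\|\ge\lambda\min_{f\in\mathcal K_J}\|b_1-(M_1-e^{-i\theta}N_1)f\| .$$
*Here $\mathcal K_0$ is the smallest $M_1$-invariant complex subspace containing $\operatorname{Re}b_1$ and $\operatorname{Im}b_1$, and $\mathcal K_j$ is the smallest one containing $\mathcal K_{j-1}+h_j(N_1)\mathcal K_{j-1}$.*

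*Proof* For a large integer $n'$, identify $\mathbb R^n$ with $\mathbb R^{D\times n'}$ under the Frobenius norm. Let $M$ and $\tilde N$ be left multiplication by $M_1$ and $N_1$. Let $\tilde b=b_1\mathbf e^T$, where $\mathbf e\in\mathbb R^{n'}$ is a fixed unit vector. Let $U$ act as an independent Haar orthogonal map on each eigenspace $\mathcal H_\gamma$ of $M$. Then $U$ commutes with $M$. Put $N=U\tilde NU^T$ and $b=U\tilde b$. By conditioning on its random numbers, we may assume that the algorithm is deterministic.

We generate $U$ during the run. At each moment $U$ has been fixed on a real $M$-invariant subspace $\mathcal E$. Conditionally on the past, its restrictions to the spaces $\mathcal E^\perp\cap\mathcal H_\gamma$ are independent uniform isometries onto $(U\mathcal E)^\perp\cap\mathcal H_\gamma$. By invariance of Haar measure, this remains true whenever we draw, from its conditional law, the image or preimage of a vector of $\mathcal H_\gamma$ determined by the past, and enlarge $\mathcal E$ accordingly.

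Start with the $M$-invariant hull of $\operatorname{Re}\tilde b$ and $\operatorname{Im}\tilde b$. Fixing $U$ there determines $b$.

When a vector $v$ is submitted, draw a new standard Gaussian matrix $Z$. Let $v_\gamma$ be the component of $v$ in $(U\mathcal E)^\perp\cap\mathcal H_\gamma$. For each $v_\gamma\neq0$, define $U^Tv_\gamma$ as the projection of $Z$ onto $\mathcal E^\perp\cap\mathcal H_\gamma$, rescaled to length $\|v_\gamma\|$, and add it to $\mathcal E$. These vectors have the required joint conditional law, and now $U^Tv\in\mathcal E$.

After all vectors $v$ of the $j$th call have been treated, add the $M$-invariant hull of the vectors $h_j(\tilde N)U^Tv$ to $\mathcal E$. Draw $U$ there and return the answers. At the end, treat $\operatorname{Re}\hat x$ and $\operatorname{Im}\hat x$ as two more submitted vectors that receive no answer.

At most $m+2$ independent Gaussian matrices are used; draw any unused ones as well. Let $\mathcal S\subset\mathbb R^{n'}$ be the span of all their rows. Let $\mathcal Z$ be the space of complex matrices whose rows lie in the complex span of $\mathcal S$. It is invariant under every left multiplication.

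The projection of $Z$ onto $\mathcal H_\gamma$ is a polynomial in $M_1$ times $Z$, so it lies in $\mathcal Z$. The projection onto $\mathcal E^\perp\cap\mathcal H_\gamma$ differs from it by an element of $\mathcal E$. Hence submitting a vector does not enlarge the complex span of $\mathcal E$ and $\mathcal Z$. By induction, $\mathcal E\subset\mathcal K_j\mathbf e^T+\mathcal Z$ after $j$ calls. It follows that $U^T\hat x\in f\mathbf e^T+\mathcal Z$ for some $f\in\mathcal K_J$.

Let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$. Apply $U^T$ to the residual and multiply on the right by $\Pi$, which annihilates $\mathcal Z$. We obtain
$$\|b-(M-e^{-i\theta}N)\hat x\|\ge\|b_1-(M_1-e^{-i\theta}N_1)f\|\,\|\Pi\mathbf e\| .$$
The law of $\mathcal S$ is rotation invariant and $\dim\mathcal S\le D(m+2)$. Thus $\mathbb E(1-\|\Pi\mathbf e\|^2)\le D(m+2)/n'$. For large $n'$, Markov's inequality gives $\|\Pi\mathbf e\|\ge\lambda$ with probability at least $\lambda$. $\square$

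*Proof of Theorem 3.1* Put $\lambda'=\lambda^{1/3}$, $C=C_*$ and $S=\sqrt{C^2-1}$. For $\eta\ge0$ define
$$M_0=\begin{pmatrix}C&S\\S&C\end{pmatrix},\qquad g(s)=\frac1{\sqrt{2+2C\cos\theta}}\begin{pmatrix}S\\ s\end{pmatrix},\qquad N_\eta(s)=\eta I+g(s)g(s)^T,$$
and let $A_\eta(s)=M_0-e^{-i\theta}N_\eta(s)$. The eigenvalues of $M_0$ are $C\pm S=\kappa^{\pm1/2}$. For real $s$ and $\eta>0$, the matrix $N_\eta(s)$ is SPD, with eigenvalues $\eta$ and $\eta+g(s)^Tg(s)$.

*Step 1: a singular point.* Since $\det M_0=1$,
$$\det A_0(s)=1-e^{-i\theta}g^TM_0^{-1}g=1-e^{-i\theta}\,\frac{Cs^2-2S^2s+CS^2}{2+2C\cos\theta}.$$
At $s=C+e^{i\theta}$, the identity $e^{2i\theta}=2\cos\theta\,e^{i\theta}-1$ shows that the numerator equals $(2+2C\cos\theta)e^{i\theta}$. So this point is a zero of $\det A_0$. Its argument $\chi_0\in(0,\pi/2)$ satisfies $\cot\chi_0=\epsilon+|\delta|C$, and hence
$$\frac{1-\sin\chi_0}{1+\sin\chi_0}=\rho_*^2 .$$

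By Hurwitz's theorem, $\det A_\eta$ has a zero tending to $C+e^{i\theta}$ as $\eta\to0$. We may therefore fix $\eta>0$ and a zero $s_*$ of $\det A_\eta$, with argument $\chi\in(0,\pi/2)$, such that
$$\tilde\rho:=\sqrt{\frac{1-\sin\chi}{1+\sin\chi}}\quad\text{satisfies}\quad\tilde\rho^{\,k}\ge\lambda'\rho_*^k .$$
For every $y>0$,
$$\Big|\frac{iy-s_*}{iy-\bar s_*}\Big|^2=\frac{y^2+|s_*|^2-2y|s_*|\sin\chi}{y^2+|s_*|^2+2y|s_*|\sin\chi}\ge\tilde\rho^{\,2}. \tag{12}$$

*Step 2: the system.* Choose a unit vector $\ell\in\mathbb C^2$ with $\ell^*A_\eta(s_*)=0$. Take the nodes of Lemma 3.1 for $s_*$, $d=2m+2$ and $\lambda'$. Apply Lemma 3.2, with $\lambda'$ in place of $\lambda$, to
$$M_1=\bigoplus_{l=1}^LM_0,\qquad N_1=\bigoplus_{l=1}^LN_\eta(s_l),\qquad b_1=(\ell^T,\dots,\ell^T)^T,$$
and set $T=N/|\delta|$ and $W=M-\epsilon T$.

*Step 3: the effect of the calls.* A product call acts on the $l$th block by a matrix polynomial of degree at most two, evaluated at $s_l$. A nonsingular solve call acts by the value at $s_l$ of
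$$\frac{|\delta|}{\beta|\delta|+\eta}\cdot\frac{Q_\beta(s)I-g(s)g(s)^T}{Q_\beta(s)},\qquad Q_\beta(s)=\beta|\delta|+\eta+\frac{S^2+s^2}{2+2C\cos\theta}.$$
Nonsingularity ensures that $\beta|\delta|+\eta\ne0$ and $Q_\beta(s_l)\ne0$.

The polynomial $Q_\beta$ is a real even quadratic. It therefore has at most one zero in the open upper half-plane, and such a zero lies on the imaginary axis. In particular $Q_\beta(s_*)\neq0$.

There are at most $m$ calls. By induction, every $f\in\mathcal K_J$ has blocks $G(s_l)/Q(s_l)$. Here $G$ is a vector polynomial of degree at most $2m$, and $Q$ is a product of at most $\min(k,m)$ polynomials $Q_\beta$.

*Step 4: the residual.* The rational function
$$F(s)=1-\ell^*A_\eta(s)G(s)/Q(s)$$
satisfies the hypotheses of Lemma 3.1, and $F(s_*)=1$. The $l$th block of $b_1-(M_1-e^{-i\theta}N_1)f$ has norm at least $|F(s_l)|$, and $\|b_1\|^2=L$. Lemma 3.1 and (12) give
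$$\|b_1-(M_1-e^{-i\theta}N_1)f\|\ge\lambda'\tilde\rho^{\,k}\|b_1\|\ge\lambda'^2\rho_*^k\|b_1\| ,$$
whatever shifts were chosen.

By Lemma 3.2, $\|b-\mathscr A\hat x\|\ge\lambda\rho_*^k\|b\|$ with probability at least $\lambda'\ge\lambda$. By Fubini's theorem, some fixed realization of $(T,b)$ has the same property. $\square$

Theorems 2.1 and 3.1 together identify the optimal factor.

**Corollary 3.1** *Fix $\kappa\ge1$ and $\epsilon\ge0$. Consider all systems (1), of any order, with $V,M,T$ SPD and $\gamma_{\max}/\gamma_{\min}\le\kappa$. Let $m$ be large enough to permit $k$ steps of Method 2.1. Then*
$$\rho_*^k\ \le\ \inf\sup\frac{\|b-\mathscr A\hat x\|_{V^{-1}}}{\|b\|_{V^{-1}}}\ \le\ 32\,C_*^2|\delta|\,\rho_*^k ,$$
*where the infimum is over deterministic $(k,m)$-algorithms and the supremum is over these systems with $b\neq0$. The same bounds hold for the expected residual of randomized algorithms.*

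*Proof* For the lower bound let $\lambda\to1$ in Theorem 3.1. For the upper bound use Theorem 2.1 with $x_0=0$, $\alpha=\alpha_{\rm opt}$ and $C=C_*$. $\square$

**Remark 3.1** Optimality is relative to the prescribed $V$ and concerns the worst case. A method that factors other matrices, or uses further information on $T$, can be faster. So can GMRES on a particular system.

Complex parameters are known to improve HSS [12], although they bring back the complex factorizations that PMHSS was designed to avoid. The same two lemmas show how much they can gain here. In the next theorem, unlike Theorem 3.1, every call to $T$ is counted.

**Theorem 3.2** *Let $\kappa>1$, $S=\sqrt{C_*^2-1}$ and $\rho_c=\Phi(|\delta|S)$. Modify Definition 3.1 so that a call may apply any complex-valued function of $V^{-1}T$, and at most $k$ calls of any kind are made. Then Theorem 3.1 holds with $\rho_c^{k+1}$ in place of $\rho_*^k$. The asymptotic factor $\rho_c$ is attained by an iteration with complex shifts and one call per step. Moreover,*
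$$1<\frac{\ln\rho_c}{\ln\rho_*}\le\frac{\sqrt\kappa+1}{\sqrt\kappa-1}. \tag{13}$$

*Proof* Write $C=C_*$. For the lower bound, keep $M_0$ and replace $N_\eta(s)$ by
$$N'(s)=C'I+\frac{S'}{1+s^2}\begin{pmatrix}2s&1-s^2\\1-s^2&-2s\end{pmatrix},\qquad C'>1,\quad S'=\sqrt{C'^2-1}.$$
For real $s$ its eigenvalues are $C'\pm S'>0$. Every function of the resulting $N$ is thus an affine function of $N$ with known coefficients, so each call can be simulated by one product call.

We have
$$\det\big(M_0-e^{-i\theta}N'(s)\big)=2e^{-i\theta}\Big(\cos\theta-CC'+SS'\,\frac{1-s^2}{1+s^2}\Big).$$
This vanishes at $s_*=i\tanh(t/2)$, where $t>0$ is defined by $\cosh t=(CC'-\cos\theta)/(SS')$. That quotient exceeds $1$ because $CC'-SS'\ge1$.

Repeat Steps 2–4 of the preceding proof. The function $F$ now has denominator $(1+s^2)^j$ with $j\le\min(k,m)+1$, and $|i-s_*|/|i-\bar s_*|=e^{-t}$. If $\epsilon>0$, the choice $C'=C/\cos\theta$ gives $\sinh t=\sin\theta/S$, that is, $e^{-t}=\rho_c$. If $\epsilon=0$, this value is approached as $C'\to\infty$. The lower bound follows.

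For attainment, let $a=\alpha_{\rm opt}e^{i\chi}$, where $\cos\chi=\cos\theta/C$ and $0<\chi\le\pi/2$. Starting from $x_0=0$, use the Peaceman–Rachford iteration
$$\begin{cases}(e^{i\theta}M-\bar aV)x_{k+\frac12}=(N-\bar aV)x_k+e^{i\theta}b,\\ (N-aV)x_{k+1}=(e^{i\theta}M-aV)x_{k+\frac12}-e^{i\theta}b.\end{cases}$$
The second equation also supplies $Nx_{k+1}$, so a step needs one call.

After a congruence we may take $V=I$. Each step multiplies $(N-aI)(x_k-x)$ by the unitary matrix $(N-\bar aI)(N-aI)^{-1}$, and then by the normal matrix $(e^{i\theta}M-aI)(e^{i\theta}M-\bar aI)^{-1}$. Put $C_\gamma=(\alpha_{\rm opt}^2+\gamma^2)/(2\alpha_{\rm opt}\gamma)\le C$. The squared norm of the latter matrix is
$$\max_{\gamma\in Sp(M)}\frac{C_\gamma-\cos(\chi-\theta)}{C_\gamma-\cos(\chi+\theta)}\le\frac{C-\cos(\chi-\theta)}{C-\cos(\chi+\theta)}=\frac{\sqrt{S^2+\sin^2\theta}-\sin\theta}{\sqrt{S^2+\sin^2\theta}+\sin\theta}=\rho_c^2 .$$

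Finally, $-\ln\Phi(K)=\operatorname{arsinh}(1/K)$, and $\operatorname{arsinh}$ is increasing and concave on $[0,\infty)$. The ratio in (13) therefore exceeds $1$ and is at most
$$\frac{\epsilon+|\delta|C}{|\delta|S}\le\frac{C+1}{S}=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.\qquad\square$$

## 4 Numerical comparison of the convergence factors

Table 1 lists the worst-case factors at $\alpha=\alpha_{\rm opt}$. The entries are evaluations of the formulas above, not results of runs on test problems. The last column is the number of VPMHSS steps that one MVPMHSS step replaces asymptotically in the worst case.

**Table 1** Worst-case convergence factors per step

| $\kappa$ | $\epsilon$ | VPMHSS, $\sigma$ | MVPMHSS, $\rho_*$ | Complex shifts, $\rho_c$ | $\ln\rho_*/\ln\sigma$ |
|---|---|---|---|---|---|
| $10^2$ | 0 | 0.91363 | 0.82140 | 0.81818 | 2.18 |
| $10^2$ | 1 | 0.97549 | 0.88469 | 0.86730 | 4.94 |
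| $10^2$ | 10 | 0.99959 | 0.98368 | 0.98010 | 40.1 |
| $10^4$ | 0 | 0.99015 | 0.98020 | 0.98020 | 2.02 |
| $10^4$ | 1 | 0.99712 | 0.98615 | 0.98596 | 4.84 |
| $10^4$ | 10 | 0.99995 | 0.99805 | 0.99801 | 40.1 |

As Corollary 2.1 predicts, the gain exceeds two already in the definite case, and it grows like $4\epsilon$. For large $\kappa$, real factorizations lose almost nothing against complex ones, in agreement with (13).

## 5 Conclusions

For every prescribed SPD matrix $V$ and every $\alpha>0$, the two real solves of the VPMHSS method support a convergence factor below $\sigma(\alpha)^{2(\epsilon+\sqrt{1+\epsilon^2})}$. Method 2.1 attains it from the extreme eigenvalues of $V^{-1}M$, and a restarted version approaches it without them. At the best $\alpha$ the factor is $\rho_*$. In the worst case over systems of unrestricted order, it cannot be improved by varying the real shifts, by extra products, by Krylov or block acceleration, or by randomization. We have not treated inexact inner solves, or the optimal factor when bounds on the spectrum of $V^{-1}T$ are also prescribed.
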